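# A fast approximation scheme for quadratic programs of index one

Claude

*Autonomous unpublished manuscript*

**Abstract** Define the index of a quadratic polynomial as the number of negative eigenvalues of its homogenization. Kern and Woeginger gave a fully polynomial time approximation scheme (FPTAS) for minimizing a product of two affine functions, which has index at most one, under linear constraints. We extend their theorem to all objectives of index at most one, of arbitrary rank, and allow a fixed number of integer variables. We also speed up the scheme for continuous problems with positive optimum over a polytope with $m$ inequalities and a known interior point. For fixed accuracy it then takes an expected $m^{\omega+o(1)}\log R$ real arithmetic operations, where $R$ bounds the numerical range of the instance. This matches the matrix multiplication time bound for a single linear program. Finally, unless P = NP, minimizing a fixed quadratic polynomial over affine images of polytopes admits an FPTAS if and only if the polynomial has index at most one or is nowhere positive.

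**Keywords** Quadratic programming · Multiplicative programming · Approximation scheme · Mixed-integer programming

**Mathematics Subject Classification** 90C20 · 90C26 · 90C11

## 1 Introduction

Quadratic programming is NP-hard as soon as the Hessian has one negative eigenvalue [22]. By a result of Matsui [20], this is true even for

$$z^*=\min\,\{(a^{\mathrm T}x+\gamma)(b^{\mathrm T}x+\delta)\mid Ax\le d\}. \tag{1.1}$$

Kern and Woeginger [16] proved three things about (1.1). The sign of $z^*$ can be determined in polynomial time. So can an optimal solution, if $z^*\le0$. And there is an FPTAS for finding an *$\varepsilon$-approximate solution*, that is, a feasible point of value at most $z^*+\varepsilon|z^*|$. (Throughout, $0<\varepsilon\le 1$.) They asked whether these results extend to objectives with a bounded number of negative eigenvalues. Later schemes [9, 11, 12, 21] cover various objectives built from a fixed number of affine functions that are non-negative on the feasible region.

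Here we impose no condition on rank or signs. For rational data, consider

$$z^*=\inf_{x\in X}\ q(x),\qquad q(x)=x^{\mathrm T}Qx+c^{\mathrm T}x+c_0, \tag{1.2}$$

where $X=P\cap(\mathbb Z^p\times\mathbb R^{n-p})$ and $P=\{x\mid Ax\le d\}$ is given by $m$ inequalities. The *index* of $q$ is the number of negative eigenvalues of

$$M=\begin{pmatrix}Q&c/2\\ c^{\mathrm T}/2&c_0\end{pmatrix}.$$

The following objectives have index at most one:

- all convex quadratics;
- all forms $x^{\mathrm T}Qx$ with one negative eigenvalue;
- the objective of (1.1) plus any sum of squares of affine functions.

**Theorem 1.1** *Let $q$ have index at most one. A deterministic algorithm decides whether $X=\emptyset$, $z^*=-\infty$, $-\infty<z^*<0$, $z^*=0$ or $0<z^*<\infty$. It returns an optimal solution if $-\infty<z^*\le0$, and an $\varepsilon$-approximate solution if $0<z^*<\infty$. For some function $g$, its running time is $g(p)\,\varepsilon^{-1/2}$ times a polynomial in $\log(1/\varepsilon)$ and the size of (1.2).*

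Our second result lowers the cost of the NP-hard case $z^*>0$, and is new already for (1.1). Every objective of index at most one can be written as $\|y(x)\|^2-t(x)^2$ with real affine maps $y:\mathbb R^n\to\mathbb R^l$, $l\le n+1$, and $t:\mathbb R^n\to\mathbb R$. For (1.1) we may take $l=1$, with $y$ and $t$ half the sum and half the difference of the two factors. Let $\omega$ be the exponent of matrix multiplication.

**Theorem 1.2** *Let $p=0$, let $P$ be bounded, and let $q=\|y\|^2-t^2$ be given as above. Suppose we are given $R\ge2$ and a point $x^0$ such that, for all $i$ and all $x\in P$,*

$$(d-Ax^0)_i\ge 1/R,\qquad (d-Ax)_i\le R,\qquad \|y(x)\|\le R,\qquad q(x)\ge1/R .$$

*Then a randomized algorithm finds an $\varepsilon$-approximate solution in an expected number of*

$$m^{\omega+o(1)}\,\varepsilon^{-1/2}\log^4(2/\varepsilon)\,\log R$$

*real arithmetic operations (including square roots). For $l=1$, and hence for (1.1), the factor $\log^4(2/\varepsilon)$ can be replaced by $\log(2/\varepsilon)$.*

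For example, consider (1.1) with integer data and $z^*>0$, where $P$ is bounded and $Ax<d$ is solvable. Let $\Delta$ be the largest absolute subdeterminant of the matrix with rows $(A,-d)$, $(a^{\mathrm T},\gamma)$, $(b^{\mathrm T},\delta)$. By Cramer's rule, $R=(n+1)\Delta^2$ is admissible, and $x^0$ is obtained by maximizing the smallest slack.

The schemes cited above solve a separate linear program for each point of a geometric grid. With a grid of mesh $\sqrt\varepsilon$ and the solver of Jiang, Kyng and Zöcklein [14], this approach takes $m^{\omega+o(1)}\varepsilon^{-1/2}\log(R/\varepsilon)\log R$ operations. Theorem 1.2 makes the dependence on $\log R$ linear instead of quadratic. For fixed $\varepsilon$, its bound equals that of [14] for one linear program solved to accuracy $1/R$.

The third result shows where the extension of [16] must stop.

**Theorem 1.3** *Fix a rational polynomial $\varphi$ of degree at most two. Consider (1.2) with $p=0$, $P$ a non-empty polytope and $q=\varphi\circ\ell$, where the rational affine map $\ell$ is part of the input.*

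(i) *If $\varphi$ has index at most one or is nowhere positive, there is an FPTAS.*

(ii) *Otherwise it is NP-hard to distinguish $z^*<0$ from $z^*>0$. It is also NP-hard to approximate $z^*$ within any constant factor when $z^*>0$ is promised.*

Thus the answer to the question in [16] depends on the signs of the eigenvalues of $M$, and not just on those of $Q$. For any bounded index we also prove a weaker guarantee, with an extra error term that vanishes for index one (Theorem 4.1).

The three theorems are proved in Sects. 2, 3 and 4.

*Remark* The work closest to Theorem 1.1 is that of Hildebrand, Weismantel and Zemmer [13]. They give an FPTAS for quadratic forms with at most one negative, or at most one positive, eigenvalue over the integer points of a polyhedron of *fixed dimension*. We borrow from them the factorization of $q$ into $\|y\|-t$ and $\|y\|+t$. Their algorithm subdivides all $n$ coordinates, whereas ours searches over one parameter.

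Normalizing $t$ to obtain a convex program is known from copositivity testing [4]. Chen and Xia [3] use it for exact threshold tests over $\ell_1$-balls and boxes, and they prove NP-hardness for two negative eigenvalues. Hardness for particular polynomials in case (ii) goes back to [20, 22]. What Theorem 1.3 adds is that every polynomial in this case is hard.

Vavasis [25] and Del Pia [7] allow any fixed number of negative eigenvalues, but measure the error relative to $\sup_X q-\inf_X q$. Such a guarantee determines neither the sign of $z^*$ nor its order of magnitude.

## 2 The algorithm

We start with a normal form. The matrix $M$ can be diagonalized by a rational congruence in polynomial time (cf. [5]). A positive fraction $u/v=uv/v^2$ is a sum of $O(\log 2uv)$ rational squares, as one sees from the binary expansion of $uv$. After multiplying $q$ by a positive rational, we may therefore assume

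$$q(x)=\|y(x)\|^2-t(x)^2 \tag{2.1}$$

with rational affine maps $y:\mathbb R^n\to\mathbb R^l$ and $t:\mathbb R^n\to\mathbb R$ of polynomial size. (In this section $l$ may exceed $n+1$.) We write $y(u,w)$ and $t(u,w)$ for the linear maps on $\mathbb R^{n+1}$ with $y(x,1)=y(x)$ and $t(x,1)=t(x)$.

We use the following known results.

(A) If $z$ is rational and $q(x)\le z$ for some $x\in X$, then there is such an $x$ of size polynomial in the sizes of (1.2) and $z$. If $z^*$ is finite, it is attained at a point of polynomial size. Both statements hold for arbitrary $q$ [8].

(B) Mixed-integer linear programs (MILPs) with $p$ integer variables can be solved in time $g(p)$ times a polynomial in their size [6, 19]. Convex quadratic programs can be solved exactly in polynomial time [18].

By (A), there is a number $Z>0$ of polynomial size with $z^*\ge-Z$ whenever $z^*$ is finite. Moreover, a box of polynomial size contains an optimal solution if $z^*$ is finite, and a feasible point of value at most $-Z-1$ if $z^*=-\infty$. We intersect $P$ with this box. Unboundedness of the original problem then shows up as an optimum below $-Z$. Emptiness of $X$ is tested by (B). So from now on $P$ is bounded and $X\ne\emptyset$.

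A *slice* is a non-empty subset of $P$ obtained by fixing the first $p$ coordinates to integers. Applying (A) to the slices, we obtain an integer $H\ge2$ of polynomial size with two properties:

- the minimum of $q$ on each slice, and in particular $z^*$, is a fraction with denominator at most $H$;
- $\|y(x)\|\le H$ and $|t(x)|\le H$ on $P$.

Next we need a small polyhedral approximation of the cone $L_l=\{(r,y)\in\mathbb R^{1+l}\mid\|y\|\le r\}$. The first one is due to Ben-Tal and Nemirovski [2], and rational versions are given in [17]. The variant below rests on the sawtooth approximation of the square function [1, 26]. For $h\ge2$, introduce variables $y_{ji}$ ($1\le j\le l$, $1\le i\le h$), put $y_{j0}:=y_j$, and consider the linear system

$$2|y_{j,i-1}|\le r+y_{ji},\qquad y_{jh}\le r,\qquad \sum_{j=1}^l\sum_{i=1}^h4^{-i}(r+2y_{ji})\le r. \tag{2.2}$$

**Lemma 2.1** *Every $(r,y)\in L_l$ extends to a solution of (2.2). Every solution of (2.2) satisfies $|y_{ji}|\le r$ for all $j,i$, and $\|y\|^2\le(1+l4^{-h})r^2$.*

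*Proof* For each $j$, telescoping gives

$$\sum_{i=1}^h4^{-i}\big((r+y_{ji})^2-4y_{j,i-1}^2\big)=r\sum_{i=1}^h4^{-i}(r+2y_{ji})+4^{-h}y_{jh}^2-y_j^2. \tag{2.3}$$

A solution of (2.2) has $|y_{jh}|\le r$, hence $|y_{ji}|\le r$ by downward induction on $i$. The left side of (2.3) is non-negative, and summing over $j$ yields the bound on $\|y\|^2$.

Conversely, let $\|y\|\le r$. The case $r=0$ is trivial. Otherwise put $y_{ji}:=2|y_{j,i-1}|-r\in[-r,r]$. The left side of (2.3) vanishes, so the double sum in (2.2) is at most $\|y\|^2/r\le r$. □

As in [16], we replace a hyperbola by finitely many of its tangents. A mesh of order $\sqrt\varepsilon$ suffices, as is usual in the approximation of convex curves (cf. [10, 23]). With $J=\lceil\varepsilon^{-1/2}\rceil$ and $F\ge 2$, let

$$\Lambda(F):=\{2^i(1+j/J)\mid i,j\in\mathbb Z,\ |i|\le\lceil\log_2F\rceil,\ 0\le j\le J\}.$$

For every $\lambda^*\in[1/F,F]$, this set contains a $\lambda$ with $\lambda^*\le\lambda\le(1+\sqrt\varepsilon)\lambda^*$.

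**Lemma 2.2** *For all real $\alpha,\beta,\lambda$ we have $4\lambda\alpha\beta\le(\alpha+\lambda\beta)^2$. If $\alpha^*,\beta^*>0$ and $\alpha^*/\beta^*\in[1/F,F]$, then some $\lambda\in\Lambda(F)$ satisfies*

$$(\alpha^*+\lambda\beta^*)^2\le4\lambda(1+\varepsilon/4)\,\alpha^*\beta^*.$$

*Proof* Both claims follow from $(\alpha+\lambda\beta)^2=4\lambda\alpha\beta+(\alpha-\lambda\beta)^2$. For the second, choose $\lambda$ as above for $\lambda^*=\alpha^*/\beta^*$. Then $(\alpha^*-\lambda\beta^*)^2\le\varepsilon(\lambda^*\beta^*)^2\le\varepsilon\lambda\alpha^*\beta^*$. □

We now describe a test for a rational number $z\le0$. Write $-z=\|\zeta\|^2$ with a rational vector $\zeta$, and let $\theta:=1/(8H^2)$. The inequality $q(x)\le z$ says that $\|(y(x),\zeta)\|\le|t(x)|$. We solve two MILPs. Each consists of $x\in X$ and the system (2.2) for the vector $(y(x),\zeta)$, with $r=t(x)$ in one and $r=-t(x)$ in the other. By Lemma 2.1, a polynomially bounded $h$ ensures one of two outcomes:

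$$\text{both MILPs are infeasible and }z^*>z,\quad\text{or we find }x\in X\text{ with }q(x)\le z+\theta. \tag{2.4}$$

A positive $z^*$ is at least $1/H>\theta$. So the test for $z=0$ decides between the following two cases.

**$z^*\le0$.** We apply bisection with (2.4) to $[-H^2-1,0]$. We maintain numbers $\underline z<\overline z$ and a point $x\in X$ with $\underline z<z^*$ and $q(x)\le\overline z+\theta$. Once $\overline z-\underline z\le\theta$, we have

$$z^*\le q(x)<z^*+1/(4H^2).$$

Distinct fractions with denominators at most $H$ differ by at least $1/H^2$. Hence continued fractions recover $z^*$ from $q(x)$ (cf. [24]), and the slice containing $x$ has minimum exactly $z^*$.

Let $A'x\le d'$ describe this slice. For $\tau=\pm1$ we solve

$$\min\ \{\|y(u,w)\|^2-z^*w^2\mid A'u\le wd',\ w\ge0,\ t(u,w)=\tau\}. \tag{2.5}$$

This is a convex quadratic program, because $z^*\le0$. Since the slice is bounded, $w=0$ would force $u=0$, which is infeasible. So every feasible point has $w>0$, the point $u/w$ lies in the slice, and the objective equals $1+w^2(q(u/w)-z^*)\ge1$.

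If the slice contains an optimal $x^*$ with $t(x^*)\ne0$, then $(x^*,1)/|t(x^*)|$ has value $1$ in one of the two programs. Any minimizer of that program yields an optimal solution $u/w$. Otherwise an optimal $x^*$ in the slice satisfies $\|y(x^*)\|^2=z^*\le0$, so $z^*=0$ and $y(x^*)=0$. Then any solution of the linear system $A'x\le d'$, $y(x)=0$ is optimal.

**$z^*>0$.** Choose $h$ so that $\eta:=l4^{-h}\le\varepsilon/(4H^3)$. Let $Y$ be the set of pairs $(x,r)$ such that $x\in X$ and $(r,y(x))$ extends to a solution of (2.2). On $Y$ define

$$\alpha:=r-t(x),\qquad\beta:=r+t(x).$$

By Lemma 2.1, $r\ge0$ and $r^2\ge(1-\eta)\|y(x)\|^2$. Since $q(x)\ge1/H$, it follows that

$$\alpha\beta\ge q(x)-\eta H^2\ge(1-\varepsilon/4)\,q(x)>0. \tag{2.6}$$

As $\alpha+\beta=2r\ge0$, both $\alpha$ and $\beta$ are positive on $Y$.

For an optimal $x^*$, the pair $(x^*,\|y(x^*)\|)$ belongs to $Y$. Its values $\alpha^*,\beta^*$ are at most $2H$ and have product $z^*\ge1/H$. Thus $\alpha^*/\beta^*\in[1/F,F]$ for $F=4H^3$.

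For each $\lambda\in\Lambda(F)$ we minimize $\alpha+\lambda\beta$ over $Y$, which is a MILP with $p$ integer variables. We output the best $x$ found. For the $\lambda$ supplied by Lemma 2.2, the minimizer satisfies

$$\alpha\beta\le\frac{(\alpha+\lambda\beta)^2}{4\lambda}\le\frac{(\alpha^*+\lambda\beta^*)^2}{4\lambda}\le(1+\varepsilon/4)z^*.$$

Together with (2.6), this gives $q(x)\le(1+\varepsilon)z^*$.

In total we solve $O(\varepsilon^{-1/2}\log H)$ MILPs and at most three continuous convex programs. All have size polynomial in $\log(1/\varepsilon)$ and the size of (1.2). This proves Theorem 1.1.

## 3 Matrix multiplication time

If each subproblem of Sect. 2 is solved from scratch, it requires about $\log R$ digits of accuracy. We show that $O(\log(m/\varepsilon))$ digits suffice after a change of coordinates. In the spirit of Karmarkar's method [15], we rescale projectively around a central point. The point needs to be only roughly central, so it can be carried from one value of $\lambda$ to the next at little cost.

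We rely on the following result [14, Theorem 1.1].

(C) Let $\min\{g^{\mathrm T}\xi\mid E\xi=e_0,\ \xi\ge0\}$ be a feasible linear program with $N$ variables, where $E$ has full row rank. Let all entries of the data and of the feasible points be at most $W$ in absolute value. A randomized algorithm finds $\xi\ge0$ with $\|E\xi-e_0\|_1\le\eta$ and value at most $\eta$ above the optimum, in expected time $N^{\omega+o(1)}\log(W/\eta)$.

We work with cones $K=\mathbb R_+^N\times L_l$. The point $e\in K$ has its first $N$ coordinates equal to $1$ and its last block equal to $(1,0)$. We write $\sigma\preceq\sigma'$ if $\sigma'-\sigma\in K$, and use the same notation for the last block alone.

**Lemma 3.1** *Let $D$ be the intersection of $K$ with a given affine subspace through $e$. Let $\kappa\ge N+l+2$ bound the norms of all points of $D$ and of a vector $g$. Then we can find $\sigma\in D$ with $g^{\mathrm T}\sigma\ge\max_{\sigma'\in D} g^{\mathrm T}\sigma'-1/\kappa$ in an expected $(N+l)^{\omega+o(1)}\log^4\kappa$ operations. For $l=1$ the factor $\log^4\kappa$ can be replaced by $\log\kappa$.*

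*Proof* Put $\eta:=\kappa^{-4}/4$ and choose $h=O(\log\kappa)$ with $l4^{-h}\le\eta$. Replace the constraint $(r,y)\in L_l$ by the system (2.2) for $(r,(1+\eta)y)$. By Lemma 2.1, the resulting set $D'$ lies in $D$ and contains $(1-\eta\kappa)\sigma+\eta\kappa e$ for every $\sigma\in D$. So the maximum drops by at most $2\eta\kappa^3=1/(2\kappa)$.

Extend $e$ by $y_{j1}=-1+1/l$ and $y_{ji}=1-1/l$ for $i\ge2$. The double sum in (2.2) is then at most $1/2$, and every inequality has slack at least $1/(2l)$.

Now take the slacks of all inequalities as variables $\xi$. They determine the original variables, and we obtain a linear program as in (C) with $N+O(lh)$ variables. In matrix multiplication time we make the rows of $E$ orthonormal. The data and the feasible points are then bounded by $\kappa^{O(1)}$, and we know a feasible point $\xi^0$ with all entries at least $1/(2l)$.

Apply (C) with accuracy $\eta'$. Projecting the output onto $E\xi=e_0$ moves it by at most $\eta'$. Taking a convex combination with $\xi^0$, with weight $2l\eta'$ on $\xi^0$, restores non-negativity. The total loss is $\eta'\kappa^{O(1)}$, which is at most $1/(2\kappa)$ for a suitable $\eta'=\kappa^{-O(1)}$. The time bound follows since $\omega<3$.

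For $l=1$ we use the two inequalities $r\pm y\ge0$ in place of (2.2). □

Assume now the hypotheses of Theorem 1.2. Since $P$ is bounded and has an interior point, $m\ge n+1\ge l$. Let $K=\mathbb R^{m+1}_+\times L_l$ and

$$C:=K\cap\{(w,\ wd-Au,\ r,\ y(u,w))\mid u\in\mathbb R^n,\ w,r\in\mathbb R\}.$$

The matrix $A$ has full column rank. So $u$, and with it $\alpha:=r-t(u,w)$ and $\beta:=r+t(u,w)$, are linear functions of $\sigma\in C$.

If $w=0$, then $u=0$ and $\alpha=\beta=r$. If $w>0$, then $u/w\in P$ and

$$\alpha\beta\ge w^2q(u/w)\ge w^2/R. \tag{3.1}$$

In this case $t(u,w)^2\le\|y(u,w)\|^2\le w^2R^2\le R^3\alpha\beta$. In both cases, therefore, $\alpha\beta\le r^2\le(1+R^3)\alpha\beta$. Using $\alpha+\beta=2r$, we obtain

$$\frac r{4R^3}\le\alpha,\beta\le2r\qquad\text{and}\qquad w\le Rr\qquad\text{on }C. \tag{3.2}$$

In particular, $\alpha$ and $\beta$ are positive on $C\setminus\{0\}$.

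For a linear function $f$ that is positive on $C\setminus\{0\}$, let $D_f:=\{\sigma\in C\mid f(\sigma)=1\}$. Call a point $\bar\sigma\in D_f\cap\operatorname{int}K$ *$\mu$-central for $f$* if $\sigma\preceq\mu\bar\sigma$ for all $\sigma\in D_f$. Multiplying $f$ by a positive constant merely rescales its central points. The definition also shows that

$$\bar\sigma\ \ \mu\text{-central for }f,\quad f/2\le f'\le2f\text{ on }C\quad\Longrightarrow\quad\bar\sigma/f'(\bar\sigma)\ \ 4\mu\text{-central for }f'. \tag{3.3}$$

Indeed, $\sigma\preceq\mu f(\sigma)\bar\sigma\preceq2\mu\bar\sigma$ for $\sigma\in D_{f'}$, and $f'(\bar\sigma)\le2$.

Every $\bar\sigma\in\operatorname{int}K$ is mapped to $e$ by an explicit linear automorphism of $K$. The first $m+1$ coordinates are divided by those of $\bar\sigma$. If the last block of $\bar\sigma$ is $(\bar r,\bar y)$, choose a unit vector $v$ with $\bar y=\|\bar y\|v$. Divide $r\pm v^{\mathrm T}y$ by $\bar r\pm\|\bar y\|$, and divide the part of $y$ orthogonal to $v$ by $(\bar r^2-\|\bar y\|^2)^{1/2}$. This map multiplies $r^2-\|y\|^2$ by a constant. We call it *rescaling at $\bar\sigma$*.

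If $\bar\sigma$ is $\mu$-central for $f$, then after rescaling $D_f$ contains $e$ and all its coordinates are at most $\mu$ in absolute value. This is the situation of Lemma 3.1. From now on let $\mu:=507(m+1)$.

**Lemma 3.2** *Given a $4\mu$-central point for $f$, we can compute a $\mu$-central point for $f$ in an expected $m^{\omega+o(1)}$ operations.*

*Proof* Rescale at the given point, so that $e\in D:=D_f$ and $\sigma\preceq4\mu e$ on $D$. Let $\sigma_0,\dots,\sigma_m$ denote the first $m+1$ coordinates, and define

$$\psi(\sigma):=\sum_{i=0}^m\min\{\sigma_i,13\},\qquad\chi(\sigma):=(r^2-\|y\|^2)^{1/2}.$$

We compute points $\sigma',\sigma''\in D$ that maximize $\psi$ and $\chi$, respectively, up to an additive error $1/2$. Both tasks fit Lemma 3.1 with $\kappa=m^{O(1)}$.

- For $\psi$, maximize $\sum_i\xi_i$ subject to the non-negativity of the new coordinates $2\xi_i$, $2(\sigma_i-\xi_i)$ and $2(13-\xi_i)/25$. These all equal $1$ at $\sigma=e$, $\xi_i=1/2$.
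- For $\chi$, maximize $\xi$ subject to $(r,y,\xi)\in L_{l+1}$.

We claim that $\hat\sigma:=(e+\sigma'+\sigma'')/3\in D\cap\operatorname{int}K$ is $\mu$-central. Let $\sigma\in D$.

First consider a coordinate $i\le m$. If $\sigma_i'\ge11$, then $\mu\hat\sigma_i\ge4\mu\ge\sigma_i$. If $\sigma'_i<11$, it suffices to show $\sigma_i\le\mu/3$. Suppose not, and move from $\sigma'$ to $(1-\theta)\sigma'+\theta\sigma$ with $\theta=39/\mu$. The $i$th term of $\psi$ rises to $13$, a gain of more than $2$. Each other term loses at most $13\theta$, for a total loss of at most $507(m+1)/\mu=1$. This contradicts the choice of $\sigma'$.

Now consider the last block. Since $\chi(e)=1$, we have $\chi\le2\chi(\sigma'')$ on $D$. Rescale this block so that the block of $\sigma''$ becomes $(1,0)$, and let $(r,y)$ be the block of $\sigma$. The bound on $\chi$ at $(\sigma+\sigma'')/2$ gives

$$4\ge\tfrac14(1+r+\|y\|)(1+r-\|y\|)\ge\tfrac14(1+r+\|y\|).$$

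Hence $(r,y)\preceq15\,(1,0)$. So in the last block $\sigma\preceq15\sigma''\preceq45\hat\sigma\preceq\mu\hat\sigma$. □

*Proof of Theorem 1.2* We first need a central point to start from. Let $\sigma^0\in C\cap\operatorname{int}K$ be the point with $u=x^0$, $w=1$, $r=2R$. Let $T$ be the rescaling at $\sigma^0$, and put $f^0(\sigma):=e^{\mathrm T}T\sigma/(m+2)$. Then $f^0(\sigma^0)=1$ and

$$\sigma\preceq2(m+2)f^0(\sigma)\,\sigma^0\qquad\text{on }C.$$

So $\sigma^0$ is $\mu$-central for $f^0$, and $r\le4(m+2)Rf^0$ on $C$.

Conversely, we claim $\sigma\preceq R^3r\,\sigma^0$ on $C$. By (3.2), $w\le Rr$. The entries of $wd-Au$ are at most $wR\le R^2r$, while those of $d-Ax^0$ are at least $1/R$. In the last block, $(r,y)\preceq(2r,0)\preceq(2r/R)\,(2R,y(x^0))$. This proves the claim. As $f^0$ is non-negative on $K$, we get $f^0\le R^3r$ on $C$.

Put $F:=8R^3$ and $f_\lambda:=\alpha+\lambda\beta$. Let $\lambda_0$ be the smallest element of $\Lambda(F)$. By (3.2) and the bounds just obtained, $2^{-I}f^0\le f_{\lambda_0}\le2^If^0$ on $C$ for some integer $I=O(\log(mR))$. In the sequence

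$$f^0,\quad f^0+2^{-I}f_{\lambda_0},\quad f^0+2^{-I+1}f_{\lambda_0},\quad\dots,\quad f^0+2^{I}f_{\lambda_0},\quad2^{I}f_{\lambda_0},$$

consecutive functions differ by a factor of at most $2$ on $C$. Applying (3.3) and Lemma 3.2 at each step, we reach a $\mu$-central point for $f_{\lambda_0}$. Then we double $\lambda$ repeatedly. With $O(\log R)$ further applications we obtain $\mu$-central points for all $f_{2^i}$, $|i|\le\lceil\log_2F\rceil$. By (3.3), these provide a $4\mu$-central point for $f_\lambda$ for every $\lambda\in\Lambda(F)$.

For each such $\lambda$, we rescale at its central point and maximize the coordinate $w$ over $D_{f_\lambda}$. We use Lemma 3.1 with $\kappa=m^{O(1)}/\varepsilon\ge 16/\varepsilon$. The rescaled maximum is at least $1$, so the point found has $w\ge(1-\varepsilon/16)w_{\max}$. We record $x=u/w\in P$, and at the end we output the best recorded point.

Let $x^*$ be optimal, and let $\alpha^*,\beta^*$ be the values of $\alpha,\beta$ at $u=x^*$, $w=1$, $r=\|y(x^*)\|$. Then $\alpha^*\beta^*=z^*$ and $w_{\max}\ge1/(\alpha^*+\lambda\beta^*)$. Moreover $\alpha^*/\beta^*\in[1/F,F]$ by (3.2). For the $\lambda$ supplied by Lemma 2.2, inequality (3.1) and $\alpha+\lambda\beta=1$ give

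$$q(x)\le\frac{\alpha\beta}{w^2}\le\frac1{4\lambda w^2}\le\frac{(\alpha^*+\lambda\beta^*)^2}{4\lambda(1-\varepsilon/16)^2}\le\frac{1+\varepsilon/4}{(1-\varepsilon/16)^2}\,z^*\le(1+\varepsilon)z^*.$$

We have used Lemma 3.2 $O(\log(mR))$ times, and Lemma 3.1 another $O(\varepsilon^{-1/2}\log R)$ times. Each use requires $m^{\omega+o(1)}$ additional operations to set up the equations of the rescaled subspace. Powers of $\log m$ are absorbed by $m^{o(1)}$, and the stated bounds follow. □

## 4 More negative eigenvalues

An objective of index $k\ge1$ can be written in polynomial time as

$$q(x)=\|y(x)\|^2-\sum_{i=1}^k\nu_it_i(x)^2 \tag{4.1}$$

with rational affine maps $y,t_i$ and rational $\nu_i>0$. Let

$$\rho(x):=\sum_{i=1}^k\nu_it_i(x)^2-\max_i\nu_it_i(x)^2$$

be the sum of all negative terms but the largest, taken in absolute value.

**Theorem 4.1** *Fix $k$. Let $q$ be given in the form (4.1), and let $z^*$ be finite. In time $g(p)\,\varepsilon^{-k/2}$ times a polynomial in $\log(1/\varepsilon)$ and the input size, we can find $x\in X$ such that*

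$$q(x)\le z^*+\varepsilon\,\big(|z^*|+\rho(x^*)\big)$$

*for some optimal solution $x^*$.*

*Proof* For $v\in\mathbb Q^k\setminus\{0\}$, the function

$$q_v:=\|y\|^2-\frac{(\sum_i\nu_iv_it_i)^2}{\sum_i\nu_iv_i^2}=q+\min_{s\in\mathbb R}\sum_i\nu_i(t_i-sv_i)^2$$

has index at most one and satisfies $q_v\ge q$.

By (A), there is an optimal $x^*$ of polynomial size. So every ratio of two non-zero numbers $|t_i(x^*)|$ lies in $[1/F,F]$ for a computable $F$ of polynomial size. We apply Theorem 1.1 to $q_v$ for every $v$ that has one entry equal to $1$ and all other entries in $\{0\}\cup\pm\Lambda(F)$. There are $O((\varepsilon^{-1/2}\log F)^{k-1})$ such vectors. We output the point with the smallest value of $q$.

Let $j$ maximize $\nu_jt_j(x^*)^2$, and put $s=t_j(x^*)$. One of our vectors has $v_j=1$ and $|t_i(x^*)-sv_i|\le\sqrt\varepsilon\,|t_i(x^*)|$ for all $i$. (If $s=0$, all $t_i(x^*)$ vanish and this is trivial.) For this $v$, the minimum $z_v$ of $q_v$ on $X$ satisfies

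$$z^*\le z_v\le q_v(x^*)\le z^*+\varepsilon\rho(x^*).$$

Theorem 1.1 returns an $x$ with

$$q(x)\le q_v(x)\le z_v+\varepsilon\max\{z_v,0\}\le z^*+\varepsilon|z^*|+2\varepsilon\rho(x^*).$$

It remains to replace $\varepsilon$ by $\varepsilon/2$. □

Part (i) of Theorem 1.3 follows. An affine substitution cannot increase the index, so Theorem 1.1 applies if $\varphi$ has index at most one. If $\varphi$ is nowhere positive, its homogenization is negative semidefinite. Then (4.1) holds with $y=0$ and $k$ bounded by a constant, and $\rho(x^*)\le|z^*|$.

For part (ii) we use a telescoping identity like (2.3), this time to encode truth assignments. Take a 3-CNF formula in $n$ variables. Introduce real variables $t_0,\dots,t_{n-1}$, set $t_n:=0$, and define

$$\pi_i^\pm:=2+t_i\pm3t_{i-1}\quad(1\le i\le n),\qquad s:=4\sum_{i=1}^n9^{-i}(1+t_i).$$

We associate $\pi_i^+$ with the $i$th Boolean variable and $\pi_i^-$ with its negation. Let $S\subseteq\mathbb R^n$ be defined by $\pi_i^\pm\ge0$ for all $i$, together with one inequality per clause, stating that the values of its literals sum to at least $2$. Then $0\in S$. Downward induction gives $|t_i|\le1$ on $S$, and hence $0\le s\le1$.

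**Lemma 4.2** *Let $G:=s-t_0^2$ and $\Gamma:=\frac23\,9^{-n}$. If the formula is satisfiable, then $\min_SG=0$. Otherwise $\min_SG\ge\Gamma$.*

*Proof* Since $\pi_i^+\pi_i^-=(2+t_i)^2-9t_{i-1}^2$ and $t_n=0$, we have

$$G=\sum_{i=1}^n9^{-i}\pi_i^+\pi_i^-\ge0\qquad\text{on }S.$$

Given a satisfying assignment, put $t_{i-1}:=\pm(2+t_i)/3$ for $i=n,\dots,1$, with the plus sign if the $i$th variable is true. False literals get the value $0$, and true literals get $2(2+t_i)\ge2$. This is a point of $S$ with $G=0$.

Now let the formula be unsatisfiable, and take any point of $S$. For each $i$, declare the literal with the larger value true, breaking ties arbitrarily. Its value is at least $2+t_i\ge1$. Some clause has only false literals, and one of them has value at least $2/3$. For the corresponding $i$ we get $\pi_i^+\pi_i^-\ge2/3$. □

*Proof of Theorem 1.3(ii)* Let $\Phi$ be the quadratic form with $\Phi(\xi,1)=\varphi(\xi)$, and let $w(v)$ denote the last coordinate of a vector $v$. By assumption, there is a three-dimensional subspace $U$ on which $\Phi$ has one positive and two negative eigenvalues. This property survives small perturbations. So we may assume that $U$ is rational and that $w$ does not vanish identically on $U$.

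The zeros of $\Phi$ in $U$ span $U$, so one of them, $v_0$, has $w(v_0)=1$. Choose another zero $v_2\in U$ whose $\Phi$-inner product with $v_0$ is $1/2$. The $\Phi$-orthogonal complement of $v_0,v_2$ in $U$ contains a vector $v_1$ with $\Phi(v_1)=-1$. Now multiply $v_1$ by a small positive rational and $v_2$ by its square. We obtain

$$\Phi(v_0+tv_1+sv_2)=\theta\,(s-t^2)\quad\text{for all }s,t,\qquad|w(v_1)|,\,|w(v_2)|\le1/12,$$

with a constant $\theta>0$. The three vectors depend only on $\varphi$ and can be chosen with algebraic entries.

Let $\tau$ be rational with $0<|\tau|\le\Gamma$. In time polynomial in $\log(1/|\tau|)$ we compute rational approximations $\tilde v_0,\tilde v_1,\tilde v_2$ so accurate that the affine map $v:=\tilde v_0+t_0\tilde v_1+(s+\tau)\tilde v_2$ satisfies

$$|\Phi(v)/\theta-(G+\tau)|\le|\tau|/2,\qquad1/2\le w(v)\le2\qquad\text{on }S. \tag{4.2}$$

Let $P$ be the image of $S$ under $(t_0,\dots,t_{n-1})\mapsto(t_0,\dots,t_{n-1},1)/w(v)$. This is a polytope. Its description is obtained by homogenizing the inequalities of $S$ and the equation $w(v)=1$ with a new non-negative variable. On $P$ we have $v/w(v)=(\ell,1)$ for a rational linear map $\ell$, and

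$$\varphi\circ\ell=\Phi(v)/w(v)^2.$$

First take $\tau=-\Gamma/2$. By Lemma 4.2 and (4.2), $z^*<0$ if the formula is satisfiable, and $z^*>0$ otherwise.

Next, for an integer constant $B\ge1$, take $\tau=\Gamma/(32B)$. Now $z^*>0$ in either case. If the formula is satisfiable, then $z^*\le6\theta\tau<\theta\Gamma/(4B)$. Otherwise $z^*\ge\theta\Gamma/4$. So an approximation within the factor $B$ decides satisfiability. □
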